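\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}

\title{Individuals or Loci? Optimal Species Tree Estimation and the
Limits of Quartet Distributions under the Coalescent Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many loci can be saved by sampling $k$ individuals per
species when a species tree is estimated from gene tree topologies under
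the multispecies coalescent. Suppose that the tree has $n$ taxa, that its
internal branches have length at least $f$, and that its short branches
lie within $h$ coalescent units of the present. Let
$K=\max\{1,\min\{k,\lfloor1/h\rfloor\}\}$. We prove that the minimax number
of loci for error probability $\delta$ is of order
$\log(n/\delta)/\min\{1,f^2K^3\}$. Thus the value of a locus grows with the
cube of the number of individuals, until it saturates. The bound is
attained in polynomial time by counting three-leaf subtrees at the fringe
of the gene trees. We then prove that quartet distributions cannot deliver
this gain. As $f\to0$, the best method based on the frequencies of
quartets, or of subtrees of any other fixed size, needs of order
$\log(n/\delta)/(f^2K)$ loci. On species trees that are ultrametric in
coalescent units the corresponding order is $\log(n/\delta)/(f^2K^2)$.
\end{abstract}

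\tableofcontents

\section{Introduction}

In a recent radiation, incomplete lineage sorting makes most gene trees
disagree with the species tree. There are two ways to collect more
evidence: one can sequence more loci, or more individuals of each species.
The choice between them is a basic question in the design of a
phylogenetic study, and it is tied to the choice of a method for combining
the gene trees. Write $n$ for the number of taxa, $f$ for the length of the
shortest internal branch, and $\delta$ for the permitted error probability.
The following is known.

(1) Takahata \cite{Takahata} and Rosenberg \cite{Rosenberg02} studied how
the probability that one gene tree agrees with the species tree increases
with the sample size, and found that additional individuals help mainly
for recent divergences.

(2) In the simulations of Maddison and Knowles \cite{MK}, individuals were
more valuable than loci for shallow species trees. Rabiee, Sayyari and
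Mirarab \cite{RSM} extended the quartet method ASTRAL to several
individuals and reported the opposite: loci were more valuable, even for
shallow trees.

(3) Mossel and Roch \cite{MR} recovered the species tree from
$O(f^{-1}\log(n/\delta))$ gene trees with known coalescence times. They
raised the comparison of individuals and loci, noted that their rate does
not address it, and proved that the benefit of individuals saturates.

(4) Allman, Degnan and Rhodes \cite{ADR} showed that quartet distributions
identify the unrooted species tree. Kreidl \cite{Kreidl} turned this into a
consistent polynomial time method, quartet neighbor joining, and named its
ability to use several lineages per taxon as one of its advantages. He did
not analyze or simulate that case.

(5) With topologies alone and one individual per taxon, Shekhar, Roch and
Mirarab \cite{SRM} proved that exact ASTRAL needs of order $f^{-2}\log n$
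loci in the worst case. We know of no earlier bound for topologies that
quantifies the gain from further individuals.

In this paper we settle the comparison up to constant factors. Suppose that
$k$ individuals are sampled per taxon and that the short branches lie within
$h$ coalescent units of the leaves. The effective sample size turns out to
be $K=\max\{1,\min\{k,\lfloor1/h\rfloor\}\}$. For small $f$, the following
numbers of loci, each multiplied by $\log(n/\delta)$, are necessary and
sufficient.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
input of the method & general trees & ultrametric trees\\
\hline\hline
gene tree topologies & $f^{-2}K^{-3}$ & $f^{-2}K^{-3}$\\
\hline
quartet frequencies & $f^{-2}K^{-1}$ & $f^{-2}K^{-2}$\\
\hline
frequencies of $q$-leaf subtrees, $q\ge4$ fixed
 & $f^{-2}K^{-1}$ & $f^{-2}K^{-2}$\\
\hline
\end{tabular}
\end{center}
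The first row is Theorem \ref{thm:minimax}, which is not asymptotic. It is
attained by an algorithm that we call `pitchfork picking'. The other rows
are Theorem \ref{thm:quartet}. Their lower bounds apply to every function of
the frequencies, even if these are recorded separately for every set of
individuals. They cover quartet neighbor joining, exact ASTRAL, quartet
distance consensus \cite{Rhodes} and MP-EST \cite{LYE}.

In the worst case, then, a quartet method gains no more from doubling the
number of individuals than from doubling the number of loci, up to a
constant, while the gene trees themselves gain a factor of eight. This is
consistent with both findings in (2). As in (5), we assume throughout that
the gene tree topologies are known without error.

Section \ref{sect:model} fixes the model. Section \ref{sect:pitchfork}
shows how to recognize a rooted triple of species from the fringe of
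unrooted gene trees, and Section \ref{sect:alg} builds the algorithm on this
test. Section \ref{sect:lower} proves that no method does better. Section
\ref{sect:quartet} treats quartet methods, and Section \ref{sect:design}
draws the consequences for sampling design.

\section{The multispecies coalescent model}\label{sect:model}

\subsection{Overview}

A \emph{species tree} $S$ is a rooted binary tree on $n\ge4$ taxa, with
positive branch lengths in coalescent units. We sample $k$ individuals from
each taxon. Taxa are written $a,b,c,d$, and individuals from them
$A,B,C,D$. Going backwards in time, any two lineages in the same branch
merge at rate one, and the branch above the root is infinitely long. The
data are the unrooted topologies of the gene trees at $m$ independent loci.
We write $\lesssim$ and $\asymp$ for inequality and equality up to absolute
positive constants.

The rooted topology produced by the coalescent in a single population is
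called a \emph{Yule tree}. We use three standard facts
(see Kingman \cite{Kingman}).
\begin{itemize}
\item[(F1)] The process restricted to a subset of the individuals is the
coalescent of that subset.
\item[(F2)] Given the history below a node $v$ of $S$, the law of the gene
tree is invariant under permutations of the individuals that reach $v$ as
\emph{singletons}, that is, without having merged.
\item[(F3)] Stop a single-population coalescent on $L$ lineages when $j$
blocks remain. The block sizes, in random order, are uniform on the
compositions of $L$ into $j$ parts. Given the blocks, the trees inside them
and the tree subsequently formed on them are independent Yule trees. Given
these trees, all compatible orders of the first $L-j$ mergers are equally
likely.
\end{itemize}

\begin{lemma}\label{lem:count}
Let $N$ be the number of lineages that remain of $k$ lineages after time
$t$ in one population. Then $\E N^3\lesssim\min\{k,1+1/t\}^3$ and
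$\Var N\le\E N$.
\end{lemma}

\begin{proof}
The time needed to reach $j$ lineages is a sum of exponential variables
whose means add up to at most $2/j$. Minkowski's inequality for fourth
moments gives $P(N>j)\le384(jt)^{-4}$, and the first claim follows.

Put $\lambda=\binom N2$ and $g=\Var N-\E N$. The forward equation gives
$dg/dt=2\E\lambda-2\operatorname{Cov}(N,\lambda)$. Let $N^*$ be the
size-biased version of $N$. Then
\[
\E[N\lambda]=\tfrac12\E N\,\E[N^*(N^*-1)]
\ge\tfrac12\E N\,\E N^*(\E N^*-1)=\E N^*\,\E\lambda .
\]
Since $\E N^*=\E N+\Var N/\E N$, we get $dg/dt\le-2g\,\E\lambda/\E N$. As $g$
starts negative, it stays negative.
\end{proof}

\subsection{Quartet distributions}

\begin{lemma}[Allman et al.\ \cite{ADR}]\label{lem:ADR}
If $S$ displays the unrooted quartet $ab|cd$ with an interior path of length
$\ell$, then the gene quartet $AB|CD$ has probability
$1-\frac23e^{-\ell}$, and each of the other two has probability
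$\frac13e^{-\ell}$.
\end{lemma}

Treating individuals as taxa on branches of length zero, we see that the
lemma also applies to $AA'|BB'$, where $A,A'$ come from $a$ and $B,B'$ from
$b$. In that case $\ell$ is the path length $\dist(a,b)$.

Any four taxa can be named so that $S$ restricted to them is
$(((a,b),c),d)$ or $((a,b),(c,d))$. We call this the \emph{standard
naming}. Let $v$ be the most recent common ancestor of $a,b,c$. The branch
of $S$ directly below $v$ on the path to $a$ is the \emph{key branch} of the
four taxa. It is an internal branch, and it lies on the interior path of
$ab|cd$.

\subsection{The number of loci}

The \emph{height} of a node is its largest distance to a leaf below it. For
an internal branch $e$, let $f_e$ be its length and $h_e$ the height of its
upper end.

\begin{definition}
Let $0<h\le\infty$ and $0<f\le\frac12\min\{1,h\}$. The class
$\cS=\cS(n,f,h)$ consists of the species trees on $n$ taxa in which every
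internal branch has $f_e\ge f$, and every internal branch with $f_e<1$ has
$h_e\le h$. The class $\cU\subset\cS$ consists of the ultrametric trees in
$\cS$, those in which all leaves are equally far from the root. We put
\[
K=\max\{1,\min\{k,\lfloor1/h\rfloor\}\}.
\]
\end{definition}

So short branches have to be recent, while old branches, such as the one
leading to an outgroup, may be present if they are not short. For
$h=\infty$ we get all trees with internal branches of length at least $f$.

\begin{definition}
The \emph{$q$-table} of the data records, for each set $Q$ of at most $q$
individuals and each topology on $Q$, the number of loci that display it. A
\emph{$q$-method} is a possibly randomized function of the $q$-table.

Fix $0<\delta\le1/20$. For a class $\mathcal C$ of species trees, let
$m^*(\mathcal C)$ be the least $m$ for which some method returns the
unrooted topology of every $S\in\mathcal C$ with probability at least
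$1-\delta$. Define $m_q(\mathcal C)$ in the same way for $q$-methods.
\end{definition}

Our upper bounds use only unrooted gene trees. Our lower bounds hold even if
the gene trees and the subtrees in the table are rooted.

\section{A pitchfork picking theorem}\label{sect:pitchfork}

Fix three taxa and an integer $\kappa$ with $2\le\kappa\le k$. Choose
$\kappa$ individuals from each of the three taxa, and restrict the unrooted
gene trees to these $3\kappa$ individuals.

\begin{definition}
A \emph{pitchfork} is a set $\{A,B,C\}$, with one individual from each taxon,
that forms one side of a split of the restricted tree. It has \emph{type}
$ab|c$ if $\{A,B\}$ is a cherry. We write $M_\kappa(ab|c)$ for the number of
pitchforks of this type, summed over the $m$ loci.
\end{definition}

Counts of cherries and three-leaf subtrees are classical statistics of tree
shape \cite{MS,Rosenberg06}. Here we use the labels on their leaves. As
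$3\kappa\ge6$, distinct three-element sides of splits are disjoint. Hence a
locus has at most $\kappa$ pitchforks, and each has exactly one type.

For the rest of this section, suppose that $S$ displays the rooted triple
$ab|c$. Let $v$ be the most recent common ancestor of the three taxa, and
$\ell$ the distance from $v$ to that of $a$ and $b$. A pitchfork is
\emph{late} if its three members reach $v$ as singletons in the restricted
process, and \emph{early} otherwise.

\subsection{An exact symmetry}

\begin{lemma}\label{lem:symmetry}
Every early pitchfork has type $ab|c$. Given their number, the late
pitchforks have independent and uniformly distributed types.
\end{lemma}

\begin{proof}
Let $Z$ be an early pitchfork. Some member of $Z$ reaches $v$ in a lineage
whose set of descendants $Y$ has at least two elements. The set $Y$ is a side
of a split. It contains only individuals of $a$ and $b$, or only individuals
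of $c$. Thus $Z\not\subset Y$, and since $\kappa\ge2$, some individual lies
outside $Y\cup Z$. Compatibility of the two splits forces $Y\subset Z$. So
$Y=\{A,B\}$ is a cherry.

Now condition on the history below $v$ and on the family of sets that are
late pitchforks. Permute the labels separately inside each of these disjoint
sets. This preserves the family, and by (F2) it preserves the conditional
law. These permutations act transitively on the possible vectors of types.
\end{proof}

No assumption on the branch lengths was needed. In particular, unequal
population sizes do not bias the comparison of the three types.

\subsection{The number of early pitchforks}

We use a concentration inequality of Wu \cite[Proposition 3.1]{Wu}. Let
$\Phi$ be a bounded function of a Poisson process whose intensity has total
mass at most $\mu$, and suppose that adding a point changes $\Phi$ by at most
$2$. Then, for $0\le u\le2\mu$,
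\begin{equation}\label{eqn:Wu}
P(\Phi<\E\Phi-u)\le
\exp\Bigl(-\frac u4\log\Bigl(1+\frac u{2\mu}\Bigr)\Bigr)
\le\exp\Bigl(-\frac{u^2}{16\mu}\Bigr).
\end{equation}

\begin{lemma}\label{lem:early}
There are absolute constants $c_0,c_1>0$ with the following property. If
$a,b,c$ are within distance $1/\kappa$ of $v$, then with probability at least
$1-\exp(-c_1m\ell^2\kappa^3)$ the $m$ loci contain at least
$c_0m\ell\kappa^2$ early pitchforks.
\end{lemma}

\begin{proof}
We construct the coalescent from independent clocks, in the spirit of
Donnelly and Kurtz \cite{DK}. Order the individuals, those of $a$ first, and
represent each lineage by its first member. Each pair of individuals has a
Poisson clock of rate one, which runs along the part of $S$ ancestral to both
of them. Two lineages merge when the clock of their representatives rings.

Observe the clocks up to distance $1/\kappa$ above $v$. Each runs for a time
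of at most $2/\kappa$, so the total intensity over all loci is at most
$m\binom{3\kappa}2\frac2\kappa\le9m\kappa$. Call $(A,B,C)$ \emph{good} at a
locus if
\begin{itemize}
\item[(i)] the clock of $\{A,B\}$ rings below $v$;
\item[(ii)] the clock of $\{A,C\}$ rings in the observed interval above $v$;
\item[(iii)] no clock between $\{A,B,C\}$ and another individual rings during
the observation.
\end{itemize}
In a good triple, $A$ and $B$ merge below $v$, and their lineage then merges
with $C$ before any of them merges with another individual. So a good triple
is an early pitchfork.

The three conditions are independent, and (iii) concerns at most $9\kappa$
clocks. The total number $\Phi$ of good triples therefore satisfies
\[
\E\Phi\ge m\kappa^3(1-e^{-\ell})(1-e^{-1/\kappa})e^{-18}
\ge2c_0m\ell\kappa^2,\qquad c_0=e^{-18}/8 .
\]
Good triples are connected components of the graph of clocks that have rung.
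An additional ring thus destroys at most two of them and creates at most
one. Apply \eqref{eqn:Wu} with $\mu=9m\kappa$ and $u=\E\Phi/2\le m\kappa/2$.
\end{proof}

Fix $\Lambda>0$. We \emph{accept} a rooted triple \emph{at scale $\kappa$} if
its count $M_\kappa$ exceeds each of the other two counts by more than
$\sqrt{2m\kappa\Lambda}$.

\begin{theorem}[Pitchfork picking]\label{thm:pitchfork}
There is an absolute constant $c_2$ such that the following statements hold
with probability at least $1-7e^{-\Lambda}$.
\begin{itemize}
\item[(a)] Neither $ac|b$ nor $bc|a$ is accepted at scale $\kappa$.
\item[(b)] If $a,b,c$ are within distance $1/\kappa$ of $v$ and
$m\ell^2\kappa^3\ge c_2\Lambda$, then $ab|c$ is accepted at scale $\kappa$.
\end{itemize}
\end{theorem}

\begin{proof}
There are at most $m\kappa$ late pitchforks. By Lemma \ref{lem:symmetry} and
Hoeffding's inequality, each of the six differences between the late counts
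of two types exceeds $\sqrt{2m\kappa\Lambda}$ with probability at most
$e^{-\Lambda}$. Suppose that none does. Early pitchforks only add to the count
of $ab|c$, which gives (a). For (b) it is enough to have more than
$2\sqrt{2m\kappa\Lambda}$ early pitchforks. Lemma \ref{lem:early} provides
them with probability at least $1-e^{-\Lambda}$ if
$c_2>\max\{8/c_0^2,1/c_1\}$.
\end{proof}

The exponent three is now visible: a signal of order $\ell\kappa^2$ per locus
competes with a noise of variance $O(\kappa)$.

\section{The pitchfork picking algorithm}\label{sect:alg}

We use ordinary quartet counts for the long branches and pitchforks for the
short ones. The tree is then assembled by cherry picking as in
\cite{Kreidl}, but with the weights zero and one of Sattath and Tversky
\cite{ST}.

\begin{algorithm}\label{alg}
\textbf{Input}: $m$ unrooted gene trees, a number $\delta$, and a set of
scales $\cK\subset\{2,\dots,k\}$. Put $\Lambda=\log(n^4(1+|\cK|)/\delta)$.

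\textbf{Output}: An unrooted tree on the taxa.

\textbf{Step 1.} Choose one individual per taxon. For every four taxa, accept
a quartet if its count exceeds each of the other two counts by more than
$\sqrt{2m\Lambda}$.

\textbf{Step 2.} For every three taxa, accept each rooted triple that is
accepted at some scale $\kappa\in\cK$.

\textbf{Step 3.} Consider each set of four taxa without an accepted quartet,
together with the accepted triples inside it. Look for a pair $\{i,j\}$ such
that one of these triples has the form $ij|\cdot$ and none has the form
$i\cdot|j$ or $j\cdot|i$. Accept the quartet that separates $\{i,j\}$ from the
other two taxa. If there is no such pair, accept an arbitrary quartet.

\textbf{Step 4.} Join a pair of taxa that lies on one side of the largest
number of accepted quartets. Let one of the two represent the pair, discard
the quartets containing the other, and repeat until three taxa remain.
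\end{algorithm}

The running time is polynomial in $m$, $n$ and $k$.

\begin{theorem}\label{thm:alg}
There is an absolute constant $c_3$ with the following property. Let $S$ be
any species tree in which each internal branch $e$ satisfies one of the
conditions
\begin{itemize}
\item[(i)] $m\min\{f_e,1\}^2\ge c_3\Lambda$;
\item[(ii)] $mf_e^2\kappa^3\ge c_3\Lambda$ for some $\kappa\in\cK$ with
$\kappa h_e\le1$.
\end{itemize}
Then, with probability at least $1-\delta$, Algorithm \ref{alg} returns the
unrooted topology of $S$. If (ii) holds for all $e$, then on the same event
Step 2 accepts exactly the rooted triples of $S$, and so also finds the root.
\end{theorem}

\begin{proof}
For four taxa with interior path length $\ell$, the count of the true quartet
minus the count of a false one has mean $m(1-e^{-\ell})$. By Hoeffding's
inequality it falls more than $\sqrt{2m\Lambda}$ below this mean with
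probability at most $e^{-\Lambda}$. Exclude these events, and the exceptional
events of Theorem \ref{thm:pitchfork} for all triples and scales. Their total
probability is at most $(2\binom n4+7\binom n3|\cK|)e^{-\Lambda}\le\delta$.
Then everything accepted in Steps 1 and 2 is true.

Take four taxa in the standard naming, with key branch $e$. If $e$ satisfies
(i) and $c_3>32$, then $m(1-e^{-f_e})>2\sqrt{2m\Lambda}$, so Step 1 accepts
$ab|cd$. If $e$ satisfies (ii) and $c_3\ge c_2$, then Step 2 accepts $ab|c$,
and the pair $\{a,b\}$ qualifies in Step 3. No wrong pair qualifies. Indeed,
in $((a,b),(c,d))$ the only candidates are $\{a,b\}$ and $\{c,d\}$. In
$(((a,b),c),d)$ the other candidates are $\{a,c\}$ and $\{b,c\}$, and both are
excluded by $ab|c$.

Thus the accepted quartets are exactly those of $S$. Among $n'$ remaining
taxa, a pair lies on one side of $\binom{n'-2}2$ of them if it is a cherry,
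and of fewer otherwise. So Step 4 reconstructs $S$. For the last statement,
apply Theorem \ref{thm:pitchfork}(b) to each rooted triple $ab|c$ of $S$, using
the branch directly below $v$ on the path to $a$.
\end{proof}

\begin{remark}
If $\cK$ consists of the powers of two between $2$ and $k$, the algorithm needs
no information about $S$. It finds a suitable scale for each branch, at the
cost of an additive term $O(\log\log k)$ in $\Lambda$.
\end{remark}

\section{Optimality among all methods}\label{sect:lower}

\begin{theorem}\label{thm:minimax}
For all admissible $n,k,f,h$ and $\delta$,
\[
m^*(\cS)\asymp m^*(\cU)\asymp\frac{\log(n/\delta)}{\min\{1,f^2K^3\}} .
\]
\end{theorem}

The upper bound is Theorem \ref{thm:alg} with $\cK=\{K\}$, or with
$\cK=\emptyset$ if $K=1$. It remains to bound $m^*(\cU)$ from below.

\subsection{Reduction to small trees}\label{sub:reduction}

A \emph{gadget} is a pair $S^0,S^1$ of trees on the same three or four taxa.
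With $t=\frac12\min\{1,h\}$, we use
\begin{align*}
\text{the \emph{balanced} gadget:}\quad
 &S^0=((a:t,b:t):f,\,(c:t,d:t):f),\\
\text{the \emph{skew} gadget, for $f<t$:}\quad
 &S^0=((a:t,b:t):f,\;c:t-f).
\end{align*}
In both cases $S^1$ is obtained by exchanging $b$ and $c$. Let $P^0,P^1$ be the
laws of the rooted gene tree topology $G$, with $k$ individuals per taxon. At
$f=0$ both laws equal a strictly positive distribution $P_*$. We have
$\min\{k,1+1/t\}\le5K$, so by Lemma \ref{lem:count} the number $N$ of lineages
that leave a pendant branch of length $t$ satisfies
\begin{equation}\label{eqn:N}
\E N^3\lesssim K^3,\qquad \Var N\le\E N\lesssim K .
\end{equation}

Following the idea of \cite{SRM}, place $r=\lfloor n/4\rfloor\ge n/7$ copies of
a gadget on disjoint sets of taxa. For $\theta\in\{0,1\}^r$, use the tree
$S^{\theta_i}$ in copy $i$. Join the copies and the remaining taxa by a fixed
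binary tree all of whose branches have length at least $R$. The resulting
$2^r$ trees belong to $\cS$ when $R\ge1$, and their unrooted topologies are
distinct. For the balanced gadget we can choose them in $\cU$.

As $R\to\infty$, the probability tends to one that only a single lineage leaves
each connecting branch. In the limit, a gene tree is assembled in a fixed way
from independent trees $G_i\sim P^{\theta_i}$, $1\le i\le r$, and from Yule
trees for the remaining taxa, which carry no information about $\theta$. A
method that succeeds for all $R$ thus identifies $\theta$ in this product
model.

\begin{lemma}\label{lem:test}
Let $P^0,P^1$ be distributions on a finite set, and put
$\rho=\sum_G\sqrt{P^0(G)P^1(G)}$. Suppose that some procedure identifies every
$\theta$ with probability at least $1-3\delta/2$ from $m$ samples of
$\bigotimes_{i=1}^rP^{\theta_i}$. Then
$m\log(1/\rho)\ge\frac1{25}\log(n/\delta)$.
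\end{lemma}

\begin{proof}
Choose $\theta$ uniformly. The coordinates are independent testing problems,
and by the Cauchy--Schwarz inequality each has Bayes error at least
$\rho^{2m}/4$. Hence $1-3\delta/2\le\exp(-r\rho^{2m}/4)$, which gives
$r\rho^{2m}\le8\delta$. So $2m\log(1/\rho)\ge\log(n/(56\delta))$, and it remains
to use $n/\delta\ge80$.
\end{proof}

\subsection{The information in a topology}

Let $H$ be a Yule tree on a set $X$ of $L\ge2$ lineages. For distinct
$x,y\in X$, let $w_{xy}$ be the conditional probability, given $H$, that
$\{x,y\}$ was the first merger. Put
\[
s_{xy}=\binom L2w_{xy}-1,\qquad s_x=\sum_{y\ne x}s_{xy},\qquad
s(Y)=\sum_{\{x,y\}\subset Y}s_{xy}\quad(Y\subset X).
\]
If $\E_{xy}$ denotes expectation given that the first merger is $\{x,y\}$, then
$\E[Fs_{xy}]=\E_{xy}F-\E F$ for every function $F$ of $H$. Also $s(X)=0$ and
$\sum_xs_x=0$.

In a gadget, let $\cF$ be the forest of gene lineages that reaches the root,
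and $H$ the Yule tree subsequently formed on them. Let $X_1,X_2$ be the sets of
lineages that arrive through the two branches below the root, and
$\ell_1,\ell_2$ the lengths of these branches. Lengthening branch $i$ gives
every pair in $X_i$ additional time to merge. So the forward equation reads
\begin{equation}\label{eqn:score}
\frac{\partial}{\partial\ell_i}\E F(G)=\E\bigl[F(G)\,s(X_i)\bigr].
\end{equation}

\begin{lemma}\label{lem:info}
For every $Y\subset X$ we have $\E\,s(Y)^2\le3L^3$.
\end{lemma}

\begin{proof}
By exchangeability we may replace $Y$ by a uniformly random set of the same
size, independent of $H$. The numbers $w_{xy}$ sum to one and vanish off the
cherries of $H$. Given $H$, the variable $s(Y)$ has mean zero, and the events
that different cherries lie in $Y$ are negatively correlated, because the
cherries are disjoint. Hence
\[
\E\,s(Y)^2\le\binom L2^2\,\E\sum_{\{x,y\}}w_{xy}^2 .
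\]
By Jensen's inequality, the right side can only increase if in the definition
of $w_{xy}$ we also condition on the partition into $j=\lceil L/2\rceil$
blocks. Let $n_1,\dots,n_j$ be their sizes in random order. By (F3), the first
merger then lies in block $i$ with probability $(n_i-1)/(L-j)$, and
\[
\E\binom{n_1-1}p=\binom{L-1}{j-1+p}\Big/\binom{L-1}{j-1}\le1\qquad(p=1,2).
\]
Thus $\E(n_1-1)^2\le3$, and
$\E\sum w_{xy}^2\le3j/(L-j)^2\le12L/(L-1)^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
Consider either tree of the balanced gadget, and let the common length of its
two internal branches vary in $[0,f]$. By \eqref{eqn:score}, the derivative of
the log-likelihood of $G$ is $\E[s(X_1)+s(X_2)\mid G]$. By Lemma \ref{lem:info}
and \eqref{eqn:N}, the Fisher information is at most $12\E L^3\lesssim K^3$
throughout the interval. Integration gives
$\|\sqrt{P^\theta}-\sqrt{P_*}\|_2\lesssim fK^{3/2}$ for $\theta=0,1$. Therefore
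\begin{equation}\label{eqn:hell}
1-\rho=\tfrac12\|\sqrt{P^0}-\sqrt{P^1}\|_2^2\le c_4f^2K^3
\end{equation}
with an absolute constant $c_4\ge1$. If $c_4f^2K^3\le1/2$, Lemma \ref{lem:test}
gives $m\gtrsim\log(n/\delta)/(f^2K^3)$.

Otherwise it is enough to show $m\gtrsim\log(n/\delta)$. Use the balanced gadget
with pendant lengths $4$ and internal lengths $1$, which also yields trees in
$\cU$. By Markov's inequality, each pendant branch ends with one lineage with
probability at least $1/2$. With probability at least $e^{-2}/16$, all four do so
and no merger takes place in the two internal branches. On this event the two
laws agree. So $\rho\ge e^{-2}/16$, and Lemma \ref{lem:test} applies again.
\end{proof}

\section{The limits of quartet distributions}\label{sect:quartet}

\begin{theorem}\label{thm:quartet}
For each $q\ge4$ there is a constant $\eta_q>0$, depending only on $q$, with the
following property. For all $n,k,h,\delta$ and all $f<f_0(n,k,h,\delta,q)$, where
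$f_0>0$,
\begin{align*}
\eta_q\frac{\log(n/\delta)}{f^2K}
 &\le m_q(\cS)\lesssim\frac{\log(n/\delta)}{f^2K},\\
\frac{\log(n/\delta)}{q^3f^2K^2}
 &\lesssim m_q(\cU)\lesssim\frac{\log(n/\delta)}{f^2K^2}.
\end{align*}
The upper bounds are attained in polynomial time from unrooted quartet
frequencies. The first holds for all admissible $f$, and the second for all
admissible $f\le K^{-2}$.
\end{theorem}

The lower bounds are asymptotic because they allow arbitrary functions of the
table. For very few loci such a function can decode the gene trees; for $m=1$,
the quartets determine the gene tree.

\subsection{Two quartet methods}

By Step 4 of Algorithm \ref{alg}, it suffices to determine the topology of every
four taxa.

\begin{proof}[Proof of the upper bound for $\cS$]
For every four taxa, pool the counts over the $k^4$ choices of one individual per
taxon, and choose the most frequent quartet.

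Use the standard naming, and let $\ell$ be the interior path length. Put
$\xi=\mathbf 1\{AB|CD\}-\mathbf 1\{AC|BD\}$, and let $\bar\xi$ be its average over
the $k^4$ choices at one locus. Then $\E\bar\xi=1-e^{-\ell}\ge f/2$. If $\ell\ge1$,
Hoeffding's inequality bounds the probability that the comparison fails by
$e^{-m/8}$.

If $\ell<1$, the key branch is shorter than one, so $a,b,c$ are within distance $h$
of $v$. Let $\xi'$ belong to a second choice $A',B',C',D'$ with $B'\ne B$ and
$C'\ne C$. In the process restricted to these at most eight individuals, $B$ and $C$
reach $v$ as singletons except with probability at most $14h$. When they do,
exchanging them reverses the sign of $\xi$ and preserves $\xi'$. By (F2),
$|\E\xi\xi'|\le14h$. It follows that
\[
\E\bar\xi^{\,2}\le\min\{1,14h+2/k\}\le16/K .
\]
Since $f\le1/K$, Bernstein's inequality bounds the probability of failure by
$\exp(-c_5mf^2K)$, with $c_5>0$ absolute. The comparison with $AD|BC$ is the same,
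with $A$ and $C$ exchanged. A union bound finishes the proof.
\end{proof}

When all these comparisons succeed, $S$ is the unique maximizer of the quartet score.
Thus exact multi-individual ASTRAL \cite{RSM} has the optimal order among
$q$-methods on $\cS$.

For ultrametric trees we also use quartets with repeated taxa. Kreidl \cite{Kreidl}
attaches the weight $-\log(\frac32(1-p))$ to a quartet of probability $p$, but sets the
weight to zero when taxa are repeated. By Lemma \ref{lem:ADR}, the same formula applied
to $AA'|BB'$ gives $\dist(a,b)$. These frequencies have an unusually small variance,
for the same reason as a degenerate $U$-statistic \cite{Hoeffding}.

\begin{proof}[Proof of the upper bound for $\cU$]
We may assume $K\ge2$, so that $k\ge2$ and $h\le1/2$. For two taxa, put
$\zeta=\mathbf 1\{AA'|BB'\}-\frac13$. Let $\bar\zeta(a,b)$ be its average over all
choices of two individuals from each taxon, at one locus. Its mean is
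$\frac23(1-e^{-\dist(a,b)})$.

Suppose that the most recent common ancestor $u$ of $a,b$ has height at most $h$.
Consider two choices $Q,Q'$ of four individuals, with variables $\zeta,\zeta'$, and
restrict the process to $Q\cup Q'$. Let $J$ be the number of mergers below $u$. If
$|Q\cap Q'|+J\le1$, then one of the two sets has three members that reach $u$ as
singletons and do not belong to the other set. Permuting these three makes the
topologies of the one quartet equally likely and does not affect the other quartet. By
(F2), this case contributes zero to $\E\zeta\zeta'$. For $i=1,2$ we have
$P(J\ge i)\lesssim h^i$, and the fraction of pairs with $|Q\cap Q'|\ge i$ is
$O(k^{-i})$. Hence
\[
\E\,\bar\zeta(a,b)^2\lesssim h^2+h/k+k^{-2}\lesssim K^{-2}.
\]

Now average over the loci. Let $f\le K^{-2}$, and let $m$ be at least a large constant
times $\log(n/\delta)/(f^2K^2)$. By the inequalities of Bernstein and Hoeffding, the
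following hold with probability at least $1-\delta$. The average of $\bar\zeta$ has error
at most $f/10$ for all pairs whose common ancestor has height at most $h$, and at most
$1/10$ for the other pairs. All pooled quartet frequencies of four distinct taxa have
error less than $1/6$.

Given four taxa, choose a quartet of frequency above $1/2$ if there is one. Such a
quartet is true, and it exists if the interior path has length at least one. Otherwise
choose the quartet that separates the pair with the smallest average of $\bar\zeta$ from
the other two taxa. In this case, in the standard naming, $v$ has height at most $h$ and
$\dist(a,b)\le1$. Each of the pairs $ac,bc,ad,bd$ either has a common ancestor of height
at most $h$ and distance at least $\dist(a,b)+2f$, or has distance at least
$\dist(a,b)+2$. The corresponding means exceed that of $ab$ by more than $f/5$ and $1/5$,
respectively. So the pair chosen is $ab$ or $cd$.
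\end{proof}

\subsection{What small subtrees can detect}

A function of a rooted tree has \emph{degree at most $q$} if it is a sum of functions each
of which depends on the restriction to at most $q$ leaves. Let $\Pi$ be the orthogonal
projection onto these functions, in $L^2$ of the law under consideration. In this
subsection that law is the Yule law on $L$ leaves, and $\|\cdot\|$ is its $L^2$ norm. We
show that the projections of $s_{xy}$ and $s_x$ are bounded independently of $L$.

\begin{lemma}\label{lem:pair}
$\|\Pi s_{xy}\|^2\le(q+2)^3$.
\end{lemma}

\begin{proof}
Let $F$ have degree at most $q$ and mean zero. We must show that
$(\E_{xy}F)^2\le(q+2)^3\|F\|^2$. Let $\tau$ be the time at which $x$ and $y$ merge. It is
exponential with rate one. Put $\psi(z)=\E[F\mid\tau=z]$.

Each summand of $F$ depends, jointly with $\tau$, on a coalescent of at most $q+2$ lineages.
Given the sequence of mergers in that coalescent, $\tau$ is a sum of independent exponential
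variables with distinct rates $\binom j2$. So $e^{-z}\psi(z)$ is a linear combination of the
functions $e^{-\binom j2z}$, $2\le j\le q+2$. Moreover,
$\psi(0)=\lim_{z\to0}\E[F\mid\tau\le z]=\E_{xy}F$.

In the variable $u=e^{-z}$, which is uniform on $[0,1]$, the function $\psi$ lies in the span
of the powers $u^{\lambda_j}$, where $\lambda_j=\binom j2-1$. This span has an orthogonal basis
of M\"untz--Legendre polynomials, which take the value $1$ at $u=1$ and have squared norms
$1/(2\lambda_j+1)$ (see \cite{BEZ}). By the inequalities of Cauchy--Schwarz and Jensen,
\[
(\E_{xy}F)^2\le\E\psi(\tau)^2\sum_{j=2}^{q+2}(2\lambda_j+1)\le(q+2)^3\|F\|^2.\qedhere
\]
\end{proof}

The next bound is stronger than one might expect, since $s_x$ is a sum of $L-1$ terms $s_{xy}$.

\begin{lemma}\label{lem:single}
There is a constant $\gamma_q>0$, depending only on $q$, such that
$\|\Pi s_x\|^2\le\gamma_q$. Consequently
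$\|\Pi\sum_{x\in Y}s_x\|^2\le\gamma_q|Y|$ for every $Y\subset X$.
\end{lemma}

\begin{proof}
The projection $\Pi$ commutes with permutations of the leaves, and $\sum_x\Pi s_x=0$. So the
inner products of distinct $\Pi s_x$ are equal and nonpositive, and the second claim follows from
the first.

For the first claim we may assume that $L$ is large in terms of $q$, because $|s_x|\le L^3$. In
this proof, the constants in $O(\cdot)$ depend on $q$. We must show $|\E[Fs_x]|=O(\|F\|)$ for all
$F$ of degree at most $q$. Averaging $F$ over the permutations that fix $x$ preserves
$\E[Fs_x]$ and does not increase $\|F\|$. So we may assume that $F$ is of the form
\[
U_\varphi=\text{the average of }\varphi\bigl(H|_{(x,y_1,\dots,y_q)}\bigr)
\text{ over distinct }y_1,\dots,y_q\ne x .
\]
Here $\varphi$ belongs to the finite-dimensional space $W$ of functions on the rooted topologies
with leaves $0,\dots,q$, which we equip with the maximum norm $|\varphi|$. By (F1), a function of
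$H|_Q$ has the same mean under $\E_{xy}$ and $\E$ unless $\{x,y\}\subset Q$. Hence
\begin{equation}\label{eqn:deriv}
|\E[U_\varphi s_x]|\le2q|\varphi| .
\end{equation}
It therefore suffices to represent $F$ by a kernel of size $O(\|F\|)$. We do this in three steps.

\emph{Step 1: sampling with replacement.} Let $H'$ be any rooted binary tree and $y_0,\dots,y_q$ a
sequence of its leaves, possibly with repetitions. Restrict $H'$ to these leaves, and replace each
leaf $y$ by an independent Yule tree on $\{i:y_i=y\}$. Call the result $H'[y_0,\dots,y_q]$. For a leaf
$z$ and a probability vector $p$ on the leaves, put
\[
V_\varphi(H',z,p)=\E\,\varphi\bigl(H'[z,Y_1,\dots,Y_q]\bigr),
\]
where the $Y_i$ are independent with law $p$. Write $V_\varphi$ for the value at $H'=H$, $z=x$ and
uniform $p$.

Condition on the pattern of equalities among $x,Y_1,\dots,Y_q$. The distinct values other than $x$
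then form a uniformly random tuple of at most $q$ distinct leaves. So each pattern contributes a term
$U_{\varphi'}$, where $\varphi'$ depends linearly on $\varphi$ and $|\varphi'|\le|\varphi|$. The
pattern without equalities has probability $1-O(1/L)$ and gives $\varphi'=\varphi$. Thus
\[
V_\varphi=U_{A_L\varphi},\qquad|A_L\varphi|\le|\varphi|,\qquad
|A_L\varphi-\varphi|=O(|\varphi|/L)
\]
for a linear map $A_L:W\to W$. For large $L$ this map is invertible, so $F=V_\varphi$ for some
$\varphi\in W$.

\emph{Step 2: the limiting norm.} For a Yule tree $H''$ on $\{0,\dots,2q\}$, put
\[
\beta(\varphi)=\E\bigl[\varphi(H''|_{(0,1,\dots,q)})\,
\varphi(H''|_{(0,q+1,\dots,2q)})\bigr].
\]
Two independent random tuples are disjoint with probability $1-O(1/L)$. By (F1) and Step 1, both
$\|U_\varphi\|^2$ and $\|V_\varphi\|^2$ equal $\beta(\varphi)+O(|\varphi|^2/L)$. In particular, the
quadratic form $\beta$ is positive semidefinite.

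We claim that $\beta(\varphi)=0$ implies $V_\varphi(H',z,p)=0$ for all $H',z,p$. Fix $j$, and stop the
coalescent on $L$ leaves when $j$ blocks remain. Number the blocks in random order. Let $p$ be the vector
of their relative sizes, $z$ the block containing $x$, and $H'$ the tree formed on the blocks. By (F1) and
(F3), the conditional mean of $U_\varphi$ given the blocks and $H'$ is
$V_\varphi(H',z,p)+O(|\varphi|/L)$. Given $p$ and $H'$, the block $z$ has law $p$. As $L\to\infty$, the law
of $p$ tends to the uniform law on the simplex, and $H'$ is an independent Yule tree. Jensen's inequality
therefore gives, for this limiting law,
\[
\beta(\varphi)\ge\E\sum_{z=1}^jp_z\,V_\varphi(H',z,p)^2 .
\]
Every tree $H'$ on $j$ leaves has positive probability, and $V_\varphi$ is a polynomial in $p$. The claim
follows.

\emph{Step 3: conclusion.} Fix a complement $W_1$ of the null space of $\beta$ in $W$. By the claim, we can
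write $F=V_\varphi$ with $\varphi\in W_1$. On $W_1$ the form $\beta$ is positive definite, and it does not
depend on $L$. So Step 2 gives $|\varphi|=O(\|F\|)$ for all large $L$. By \eqref{eqn:deriv},
$|\E[Fs_x]|\le2q|A_L\varphi|=O(\|F\|)$.
\end{proof}

We now return to the gadgets, with $\Pi$ and the norm taken under $P_*$. Define $\sigma^\theta$ by
$P^\theta=P_*(1+f\sigma^\theta)+O(f^2)$.

\begin{lemma}\label{lem:gadgets}
We have $\|\Pi(\sigma^0-\sigma^1)\|^2\lesssim\gamma_qK$ for the skew gadget, and
$\|\Pi(\sigma^0-\sigma^1)\|^2\lesssim q^3K^2$ for the balanced gadget.
\end{lemma}

\begin{proof}
At $f=0$, let $X_a,X_b,\dots$ be the sets of lineages that reach the root from the respective taxa. They are
independent, and their sizes satisfy \eqref{eqn:N}. Given $\cF$, a function of $G$ of degree at most $q$ is a
function of $H$ of degree at most $q$. Write $\Pi_\cF$ and $\|\cdot\|_\cF$ for the projection and norm under the
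law of $H$ given $\cF$. For any function $Z$ of $(\cF,H)$, duality and the Cauchy--Schwarz inequality give
\begin{equation}\label{eqn:cond}
\bigl\|\Pi\,\E[Z\mid G]\bigr\|^2\le\E\,\|\Pi_\cF Z\|_\cF^2 .
\end{equation}

For the skew gadget, \eqref{eqn:score} gives $\sigma^0=\E[Z\mid G]$ with
\[
Z=s(X_a\cup X_b)-s(X_c)=-\sum_{x\in X_c}s_x ,
\]
where the second equality uses $s(X)=0$. By Lemma \ref{lem:single} and \eqref{eqn:cond},
$\|\Pi\sigma^0\|^2\le\gamma_q\E N$. The same holds for $\sigma^1$.

For the balanced gadget, $\sigma^0-\sigma^1=\E[Z\mid G]$ with
\[
Z=s(X_a\cup X_b)+s(X_c\cup X_d)-s(X_a\cup X_c)-s(X_b\cup X_d)
=\sum_{x,y}u_xu'_y\,s_{xy},
\]
where $u=\mathbf 1_{X_a}-\mathbf 1_{X_d}$ and $u'=\mathbf 1_{X_b}-\mathbf 1_{X_c}$ have disjoint supports. The inner
product of $\Pi_\cF s_{xy}$ and $\Pi_\cF s_{x'y'}$ in this sum depends only on whether $x=x'$ and whether $y=y'$. By
Lemma \ref{lem:pair}, its absolute value is at most $(q+2)^3$. Summing separately over the four cases gives
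\[
\|\Pi_\cF Z\|_\cF^2\le(q+2)^3
\Bigl(2\sum u_x^2+\bigl(\sum u_x\bigr)^2\Bigr)
\Bigl(2\sum u_y'^2+\bigl(\sum u'_y\bigr)^2\Bigr).
\]
The last two factors are independent, and each has mean $4\E N+2\Var N\lesssim K$.
\end{proof}

\subsection{Arbitrary functions of the table}

Lemma \ref{lem:gadgets} limits the linear statistics of the table. The following lemma, proved by replacing one
summand at a time, shows that nonlinear statistics do no better.

\begin{lemma}\label{lem:replace}
Let $\Omega$ be finite, let $T:\Omega\to\mathbb Z^d$, and let $P_f,P_f'$ be distributions on $\Omega$ that tend to a
strictly positive distribution as $f\to0$. Suppose that
\[
P_f-P'_f=f\nu+O(f^2),\qquad\sum_\omega\nu(\omega)T(\omega)=0 .
\]
Then the laws of $T(\omega_1)+\dots+T(\omega_m)$, for independent samples from $P_f$ and from $P_f'$, have total
variation distance $O(f+f^2\sqrt m)$, uniformly in $m\ge1$ and small $f$.
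\end{lemma}

\begin{proof}
Since $\nu$ has total mass zero, we may translate $T$ so that it takes the value $0$. Let $\Gamma$ be the lattice
generated by its values, and let $\mu,\mu'$ be its two laws. Write $\epsilon_u$ for the point mass at $u$, and
$\Delta_u=\epsilon_u-\epsilon_0$.

If $u$ is a value of $T$, then $\mu\ge\alpha(\epsilon_0+\epsilon_u)/2$ for some $\alpha>0$ independent of small $f$. So
$\mu^{*j}$ is a mixture of translates of the law of $u\cdot\mathrm{Bin}(J,\frac12)$, where $J\sim\mathrm{Bin}(j,\alpha)$.
A shift by one changes $\mathrm{Bin}(J,\frac12)$ by $O((J+1)^{-1/2})$ in total variation. Hence
\[
\|\Delta_u*\mu^{*j}\|_1=O((j+1)^{-1/2}).
\]
As $\Delta_{u+v}=\Delta_u+\epsilon_u*\Delta_v$ and $\Delta_{-u}=-\epsilon_{-u}*\Delta_u$, this holds for every fixed
$u\in\Gamma$. Splitting the convolution power in two, we obtain $\|\Delta_u*\Delta_v*\mu^{*j}\|_1=O((j+1)^{-1})$. The same
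bounds hold for $\mu'$.

The identity $\Delta_{u+v}=\Delta_u+\Delta_v+\Delta_u*\Delta_v$ shows that $u\mapsto\Delta_u$ is additive modulo the span of
the measures $\Delta_u*\Delta_v$. Expand the values of $T$ in a basis of $\Gamma$. The hypothesis on $\nu$ then shows that
$\sum_\omega\nu(\omega)\Delta_{T(\omega)}$ lies in this span. So $\mu-\mu'$ is $f$ times a fixed finite combination of
measures $\Delta_u*\Delta_v$, plus a combination of finitely many fixed $\Delta_u$ with coefficients $O(f^2)$. Finally,
\[
\mu^{*m}-\mu'^{*m}=\sum_{i=0}^{m-1}(\mu-\mu')*\mu^{*i}*\mu'^{*(m-1-i)} .
\]
In each term one of the exponents is at least $(m-1)/2$, so each term has norm $O(f/m+f^2/\sqrt m)$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:quartet}]
Use the skew gadget for $\cS$ and the balanced gadget for $\cU$. Let $I>0$ be the corresponding bound on
$\|\Pi(\sigma^0-\sigma^1)\|^2$ from Lemma \ref{lem:gadgets}. For small $f$, the formula
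\[
\widetilde P^\theta=P_*(1+f\,\Pi\sigma^\theta)\qquad(\theta=0,1)
\]
defines probability distributions, since constants have degree at most $q$. Their affinity $\tilde\rho$ satisfies
\[
\log(1/\tilde\rho)=\tfrac18f^2\|\Pi(\sigma^0-\sigma^1)\|^2+O(f^3)\le f^2I .
\]

In the product model of Section \ref{sub:reduction}, replace every $P^{\theta_i}$ by $\widetilde P^{\theta_i}$. To first order in
$f$, the two laws of one locus differ by $f\nu$, where $\nu$ has density
$\sum_i(\sigma^{\theta_i}-\Pi\sigma^{\theta_i})(G_i)$ with respect to the law at $f=0$. Let $T$ be the rooted $q$-table of one
locus. When the other components are fixed, each entry of $T$ is a function of $G_i$ of degree at most $q$. Hence
$\sum\nu T=0$, and Lemma \ref{lem:replace} applies.

Suppose that a $q$-method succeeds with $m<\log(n/\delta)/(25f^2I)$ loci. For these $m$, the laws of the table in the two models
have total variation distance $O(f)$. For $f<f_0$ this is at most $\delta/2$, for each of the finitely many $\theta$. So the method
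identifies $\theta$ in the modified model with probability at least $1-3\delta/2$. Lemma \ref{lem:test} now gives
$mf^2I\ge\frac1{25}\log(n/\delta)$, a contradiction.
\end{proof}

\begin{remark}
In the skew gadget, the distances from the root to the leaves differ by only $2f$. So the rate $K^2$ for quartets is fragile: a
departure from ultrametricity of the order of the shortest branch reduces it to $K$. The rate $K^3$ for pitchforks is unaffected.
\end{remark}

\section{Application to sampling design}\label{sect:design}

The number of sequences per species is $mk$. Our theorems determine how small it can be.

\begin{corollary}
Let $h\le1$. If $k$ and $m$ may both be chosen, then the least value of $mk$ with which all trees in $\cS(n,f,h)$ can be recovered with
probability at least $1-\delta$ is of order
\[
\max\{h^2f^{-2},f^{-2/3}\}\,\log(n/\delta),
\]
and it is attained with $k\asymp\min\{1/h,f^{-2/3}\}$. In contrast, for every fixed $k$ and all sufficiently small $f$, a $q$-method needs
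$mk\ge\eta_qf^{-2}\log(n/\delta)$.
\end{corollary}

\begin{proof}
By Theorem \ref{thm:minimax}, nothing is gained by taking $k>1/h$. For $k\le1/h$ the cost is of order
$\max\{k,f^{-2}k^{-2}\}\log(n/\delta)$, which we minimize over $k$. The last statement follows from Theorem \ref{thm:quartet} and $K\le k$.
\end{proof}

Thus, on a fixed sequencing budget, further individuals improve the worst-case performance of a quartet method by at most a constant factor.
With the whole gene trees they reduce the required budget by a factor of order $K^2$, as long as $f^2K^3\le1$. If the entire tree is recent,
one locus can be enough.

\begin{corollary}
Let $2\le\kappa\le k$. Suppose that the root of $S$ has height at most $1/\kappa$, and that all internal branches have length at least
$c_6\kappa^{-3/2}\sqrt{\log(n/\delta)}$, where $c_6$ is a suitable absolute constant. Then the rooted topology of $S$ can be recovered from a
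single unrooted gene tree with probability at least $1-\delta$. The exponent $3/2$ is optimal, already for $n=4$ and however large $k$ is.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:alg} with $m=1$ and $\cK=\{\kappa\}$. For optimality, take the balanced gadget with $h=1/\kappa$. By \eqref{eqn:hell}, the
total variation distance between its two gene tree laws is $O(f\kappa^{3/2})$.
\end{proof}

Two limitations should be kept in mind. We have not optimized the constants, and we have not tested the algorithm on simulated or real data. Also,
the additional information lies in gene tree branches of length about $1/K$, which are hard to estimate from short alignments. How much of the
cubic gain survives gene tree estimation error is left open.

\end{document}
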